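\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newcommand{\Fn}{\mathbb F_n}
\newcommand{\Fh}{\hat{\mathbb F}_n}
\newcommand{\Rp}{\mathbf R_+}
\newcommand{\convl}{\xrightarrow{L}}

\title{A Short Proof of the Refined Kiefer-Wolfowitz Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang (2019) extended to unbounded supports the Kiefer-Wolfowitz bound on the distance between an empirical distribution function and its least concave majorant. We give a one-page proof of this theorem. A tangent line of the true distribution function, shifted vertically, lies above the whole empirical distribution function and therefore above its least concave majorant. The only probabilistic estimates needed are Markov's inequality and a union bound. The proof removes an integrability assumption, gives a finite sample bound, and improves the rate when the curvature degenerates in the tail. The resulting power of the sample size is optimal. The version for local alternatives follows from the triangle inequality, and the level and consistency of the associated test of concavity follow from a short convexity argument.
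\end{abstract}

\noindent\textbf{MSC:} 62G05, 62G10, 62G20, 62G30.

\noindent\textbf{Keywords:} Kiefer-Wolfowitz theorem, least concave majorant, supporting line, Hellinger distance.

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are drawn independently from a concave distribution function $F$ on $[0,\infty)$ with density $f$. The estimator of Grenander (1956) replaces the empirical distribution function $\Fn$ by its least concave majorant $\Fh$. Kiefer and Wolfowitz (1976) discovered that this changes very little. If the support is bounded, $f$ is continuously differentiable on it, and both $f$ and $-f'$ are bounded away from zero there, then their argument gives $\|\Fh-\Fn\|_\infty=O(r_n^{2/3})$ almost surely, where $r_n\equiv(\log n)/n$.

A density with unbounded support cannot stay away from zero. To cover such densities, Fang (2019) measures curvature by
\[
\bar\beta(\epsilon)\equiv\inf\Big\{\frac{-f'(x)}{f^2(x)}:0\le x\le F^{-1}(1-\epsilon)\Big\}
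\]
and obtains the following result (Theorem 2.1 of that paper).

\begin{thm}\label{Thm: Fang}
Let $F$ be strictly concave and twice continuously differentiable on $[0,\infty)$, with $\int_0^\infty|f'(x)|^{1/2}\,\mathrm dx<\infty$. If $\bar\beta(\epsilon)\asymp\epsilon^\tau$ as $\epsilon\downarrow0$ for some $\tau>-1$, then almost surely
\[
\|\Fh-\Fn\|_\infty=\begin{cases}O\big(r_n^{2/(2\tau+3)}\big)&\text{if }\tau\ge0,\\[2pt] O\big(r_n^{(\tau+2)/(2\tau+3)}\big)&\text{if }-1<\tau<0.\end{cases}
\]
\end{thm}

Our first purpose is to prove Theorem \ref{Thm: Fang} from first principles. To bound $\Fh$ at a point $x$, it is enough to exhibit one straight line above $\Fn$. Using the slope $f(x)$ gives
\begin{equation}\label{Eqn: idea}
0\le\Fh(x)-\Fn(x)\le\sup_{y\ge0}\{\Fn(y)-\Fn(x)-f(x)(y-x)\}.
\end{equation}
Let $m$ be the probability of the interval between $x$ and $y$. We show that curvature lowers the expression in braces by a multiple of $m^{\tau+2}$, while sampling error raises it by at most a multiple of $\sqrt{r_nm}+r_n$. Maximizing over $m$ finishes the proof. The outcome is the rate $r_n^{(\tau+2)/(2\tau+3)}$ for every $\tau\ge0$, with no condition on $\int|f'|^{1/2}$.

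Our second purpose is to recover two companions of Theorem \ref{Thm: Fang} in Fang (2019). One is its extension to sampling distributions that approach $F$ but need not be concave. The other is the pointwise validity of a bootstrap test of concavity.

The earlier proofs known to us are of two types. The first type interpolates $\Fn$ linearly on a carefully chosen grid, shows that the interpolant is concave with high probability, applies Marshall's lemma, and then bounds a random and a deterministic interpolation error. This is the route of Kiefer and Wolfowitz (1976), of the streamlined account in Balabdaoui and Wellner (2007), and of Wang and Woodroofe (2007) for Wicksell's problem. Fang (2019) adds an unbounded last cell and a spline approximation theorem of Burchard (1974). The second type, found in Durot and Tocquet (2003) and Durot and Lopuha\"a (2014), first shows that the majorant agrees with a majorant computed on a shrinking window, and then bounds the latter. In the density model it uses a Gaussian approximation, assumes a bounded support, and gives a bound in probability. See also Pal and Woodroofe (2006) for regression with unequally spaced designs. Inequality \eqref{Eqn: idea} makes both interpolation and localization unnecessary.

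The ingredients of our proof are familiar. Supporting lines are a standard tool for concave majorants and appear, without rates, in Beare and Fang (2017). Balancing a drift against empirical increments is the basic device of cube root asymptotics (Kim and Pollard, 1990). The closest argument we know is the proof of Lemma 2.1 in Durot and Lopuha\"a (2014), which compares a process with lines of deterministic slope in order to localize it. The square root form of the binomial tail bound goes back to Okamoto (1959), and uniform versions over intervals are standard; we include a proof. Our contribution is to apply \eqref{Eqn: idea} directly on the whole half line, with curvature and sampling error both measured by probability mass.

Throughout, $\Rp\equiv[0,\infty)$, distribution functions are viewed as functions on $\Rp$, and $F^{-1}(u)\equiv\inf\{x\ge0:F(x)\ge u\}$. The bounded functions on $\Rp$ form the space $\ell^\infty(\Rp)$, with supremum norm $\|\cdot\|_\infty$. The symbol $\asymp$ means that a ratio is eventually bounded away from zero and infinity, $O_{a.s.}$ denotes an almost sure order, and $\convl$ denotes weak convergence.

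Section \ref{Sec: KW} states the rate theorems and deduces Theorem \ref{Thm: Fang}. Section \ref{Sec: test} treats the test, and Section \ref{Sec: conclusion} contains closing remarks. The proofs are in Appendix \ref{App: proofs}. Bounded supports and the optimality of the exponent are taken up in Appendix \ref{App: ext}.

\section{The Kiefer-Wolfowitz Theorems}\label{Sec: KW}

We begin with a fixed distribution and impose two conditions.

\begin{ass}\label{Ass: iid}
The observations $X_1,\ldots,X_n$ are independent, each with distribution function $F$.
\end{ass}

\begin{ass}\label{Ass: curv}
(i) $F$ is strictly concave and twice continuously differentiable on $\Rp$, with $f\equiv F'$, and (ii) there are $\tau\ge0$ and $c\in(0,1]$ such that
\begin{equation}\label{Eqn: curv}
\frac{-f'(x)}{f^2(x)}\ge c\,\{1-F(x)\}^\tau\quad\text{for all }x\in\Rp.
\end{equation}
\end{ass}

Under part (i), $f$ is nonnegative and strictly decreasing, hence positive. Thus $F$ is strictly increasing and the ratio in \eqref{Eqn: curv} is well defined.

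The hypotheses of Theorem \ref{Thm: Fang} imply Assumption \ref{Ass: curv} with the same $\tau$. Indeed, $\bar\beta(\epsilon)\le-f'(0)/f^2(0)<\infty$ for every $\epsilon$, so $\bar\beta(\epsilon)\asymp\epsilon^\tau$ forces $\tau\ge0$. In other words, no distribution falls under the case $-1<\tau<0$. Now choose $c_0,\epsilon_0\in(0,1]$ with $\bar\beta(\epsilon)\ge c_0\epsilon^\tau$ on $(0,\epsilon_0]$. Since $\bar\beta$ is nondecreasing,
\[
\bar\beta(\epsilon)\ge\bar\beta(\epsilon_0\epsilon)\ge c_0\epsilon_0^\tau\epsilon^\tau\quad\text{for all }\epsilon\in(0,1].
\]
Taking $\epsilon=1-F(x)$ gives \eqref{Eqn: curv} with $c=c_0\epsilon_0^\tau$.

\begin{thm}\label{Thm: main}
Under Assumptions \ref{Ass: iid} and \ref{Ass: curv}, there is a constant $C$, depending only on $c$ and $\tau$, such that for every $n\ge2$,
\[
P\Big(\|\Fh-\Fn\|_\infty>C\,r_n^{\frac{\tau+2}{2\tau+3}}\Big)\le\frac2{n^2}.
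\]
In particular, $\|\Fh-\Fn\|_\infty=O_{a.s.}\big(r_n^{(\tau+2)/(2\tau+3)}\big)$.
\end{thm}

Since $r_n<1$ and $\tau+2\ge2$, Theorem \ref{Thm: main} contains Theorem \ref{Thm: Fang} in full. The two rates agree at $\tau=0$, and ours is strictly faster for $\tau>0$. Moreover,
\[
\frac{\tau+2}{2\tau+3}=\frac12+\frac1{4\tau+6},
\]
so $\sqrt n\|\Fh-\Fn\|_\infty\to0$ almost surely for every $\tau\ge0$. Theorem \ref{Thm: Fang} gives this asymptotic equivalence only for $\tau<1/2$.

The proof needs no separate treatment of the tail, because an interval of small probability is handled in the same way whatever its length.\footnote{This also avoids a step in Fang (2019) that needs repair. In the bound for the term $B_n$ there, the empirical mass of the last cell is taken to be $O(k_n^{-2})$, where $k_n$ is the number of bounded cells. That cell has probability $1/(2k_n)$ and $n/k_n\to\infty$, so its empirical mass is of order $k_n^{-1}$. By Theorem \ref{Thm: main}, the statement of Theorem \ref{Thm: Fang} is unaffected.} The data enter only through a bound on square roots of interval probabilities. Such a bound is stable in the Hellinger distance
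\[
H(P,P')\equiv\Big\{\int\big(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'}\big)^2\Big\}^{1/2},
\]
which allows the sampling distribution to vary with $n$.

\begin{ass}\label{Ass: local}
For each $n$, the $n$ observations are independent with a common law $P_n$ on $\Rp$, and $H(P_n,P_F)=O(\sqrt{r_n})$, where $P_F$ is the law with distribution function $F$.
\end{ass}

The samples for different $n$ may be placed on one probability space in any manner. No concavity or smoothness is required of $P_n$.

\begin{thm}\label{Thm: local}
Under Assumptions \ref{Ass: curv} and \ref{Ass: local}, $\|\Fh-\Fn\|_\infty=O_{a.s.}\big(r_n^{(\tau+2)/(2\tau+3)}\big)$.
\end{thm}

Theorem 2.2 in Fang (2019) asserts the rates of Theorem \ref{Thm: Fang} when the data come from the point $t=n^{-1/2}$ of a path $t\mapsto P^{(t)}$ for which $t^{-1}(\sqrt{\mathrm dP^{(t)}}-\sqrt{\mathrm dP_F})$ converges in $L^2$ as $t\to0$. The norms of these difference quotients are then bounded, so $H(P_n,P_F)=O(n^{-1/2})$. That result is therefore a special case of Theorem \ref{Thm: local}.

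\section{Testing Concavity}\label{Sec: test}

Fang (2019) applies the case $\tau=0$ to test the null hypothesis $\mathrm H_0$ that $F$ is concave against the alternative $\mathrm H_1$ that it is not. We recall that test and establish its pointwise properties for every $\tau\ge0$. The results of Section \ref{Sec: KW} do not depend on this section.

\subsection{The Test Statistic}

For $\theta\in\ell^\infty(\Rp)$, let $\mathcal M\theta$ be the infimum of its bounded concave majorants, and put $\mathcal D\theta\equiv\mathcal M\theta-\theta$. Fix $p\in[1,\infty]$. For finite $p$, the norm $\|\cdot\|_p$ is taken with respect to a positive integrable weight function on $\Rp$. The statistic is $\sqrt n\,\phi(\Fn)$, where $\phi(\theta)\equiv\|\mathcal D\theta\|_p$. Let $\mathbb G\equiv\mathbb B\circ F$, with $\mathbb B$ a standard Brownian bridge.

\begin{lem}\label{Lem: limit}
Under Assumption \ref{Ass: iid} and $\mathrm H_0$, the limit $\psi(h)\equiv\lim_{t\downarrow0}\phi(F+th)/t$ exists for every $h\in\ell^\infty(\Rp)$, and $\sqrt n\,\phi(\Fn)\convl\psi(\mathbb G)$.
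\end{lem}

This is an instance of the directional differentiability of convex Lipschitz maps; see Shapiro (1990) and Fang and Santos (2019) for the general theory. An explicit expression for $\psi(\mathbb G)$ follows from Beare and Fang (2017), but we will not need it.

\subsection{The Critical Values}

Let $\Fn^*$ be the empirical distribution function of $n$ independent draws from $\Fn$, and let $\mathbb G_n^*\equiv\sqrt n(\Fn^*-\Fn)$. The rescaled bootstrap of D\"umbgen (1993) uses
\[
T_n^*\equiv t_n^{-1}\|\mathcal D(\Fn+t_n\mathbb G_n^*)-\mathcal D\Fn\|_p.
\]
For $\alpha\in(0,1)$, let $\hat c^*_{1-\alpha}$ be the $(1-\alpha)$th quantile of $T_n^*$ given the data. The test rejects when $\sqrt n\,\phi(\Fn)>\max\{\kappa_n,\hat c^*_{1-\alpha}\}$. Here $t_n$ and $\kappa_n$ are positive tuning constants.

\begin{ass}\label{Ass: tuning}
$t_n\to0$, $\sqrt n\,t_n\to\infty$ and $\kappa_n\to0$.
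\end{ass}

\begin{ass}\label{Ass: null}
If $F$ is concave, then at least one of the following holds: (i) $F$ satisfies Assumption \ref{Ass: curv} and $\sqrt n\,r_n^{(\tau+2)/(2\tau+3)}=o(\kappa_n)$; (ii) the distribution function of $\psi(\mathbb G)$ is continuous and strictly increasing at its $(1-\alpha)$th quantile $c^*_{1-\alpha}$.
\end{ass}

With $\tau=0$, cases (i) and (ii) cover the conditions that Theorem 3.1 in Fang (2019) uses for strictly and non-strictly concave $F$, respectively. The choice $\kappa_n=1/\log n$ meets the rate condition in (i) for all $\tau$ at once, so $\tau$ need not be known.

\begin{thm}\label{Thm: test}
Let Assumptions \ref{Ass: iid}, \ref{Ass: tuning} and \ref{Ass: null} hold. Then the rejection probability has upper limit at most $\alpha$ under $\mathrm H_0$, and tends to one under $\mathrm H_1$.
\end{thm}

\section{Conclusion}\label{Sec: conclusion}

The Kiefer-Wolfowitz theorem and its refinement rest on two estimates: how far $F$ falls below its tangents, and how far the empirical mass of an interval can be from its probability. Once both are expressed in terms of probability mass, neither the length of the support nor an upper bound on the curvature plays any role. Proposition \ref{Prop: lower} shows that the power of $n$ obtained in this way is the right one. We do not claim that the logarithmic factor is optimal for $\tau>0$.

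\appendix

\section{Proofs of Main Results}\label{App: proofs}

\noindent{\sc Proof of Theorem \ref{Thm: main}:} Write $m(x,y)\equiv|F(y)-F(x)|$.

\medskip
\noindent\underline{\sc Step 1:} With $b\equiv c/\{2(\tau+1)(\tau+2)\}$, we show that
\begin{equation}\label{Eqn: tangent}
F(y)-F(x)\le f(x)(y-x)-b\,m(x,y)^{\tau+2}\quad\text{for all }x,y\in\Rp.
\end{equation}
For $s<t$, condition \eqref{Eqn: curv} and $1-F(u)\ge F(t)-F(u)$ give
\[
\log\frac{f(s)}{f(t)}=\int_s^t\frac{-f'(u)}{f^2(u)}f(u)\,\mathrm du\ge c\int_s^t\{F(t)-F(u)\}^\tau f(u)\,\mathrm du=\frac{c\,m(s,t)^{\tau+1}}{\tau+1}.
\]
The right side is at most one, and $|\log z|\ge w$ implies $|z-1|\ge w/2$ for $w\in[0,1]$. Let $J$ be the interval between $x$ and $y$. Since $f$ is decreasing,
\begin{align*}
f(x)(y-x)-\{F(y)-F(x)\}&=\int_J\Big|\frac{f(x)}{f(t)}-1\Big|f(t)\,\mathrm dt\\
&\ge\frac{c}{2(\tau+1)}\int_Jm(x,t)^{\tau+1}f(t)\,\mathrm dt=b\,m(x,y)^{\tau+2}.
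\end{align*}

\noindent\underline{\sc Step 2:} For any distribution function $F$, any $n\ge2$ and $\delta=4\sqrt{r_n}$, we show that with probability at least $1-2n^{-2}$,
\begin{equation}\label{Eqn: root}
\Big|\sqrt{\Fn(y)-\Fn(x)}-\sqrt{F(y)-F(x)}\Big|\le\delta\quad\text{for all }0\le x<y.
\end{equation}
Let $N$ be binomial with parameters $n$ and $q>0$. For $z>0$ we have $Ez^N=\{1+q(z-1)\}^n\le e^{nq(z-1)}$ and $z\log z\ge z-1$. Hence Markov's inequality gives
\[
P\big(z^N\ge z^{nqz^2}\big)\le\exp\{nq(z-1-z^2\log z)\}\le\exp\{-nq(z-1)^2\}.
\]
The event on the left is $\{\sqrt{N/n}\ge z\sqrt q\}$ if $z>1$, and $\{\sqrt{N/n}\le z\sqrt q\}$ if $z<1$. Taking $z=1\pm d/\sqrt q$ for $d>0$, we obtain
\[
P\big(|\sqrt{N/n}-\sqrt q|>d\big)\le2e^{-nd^2}.
\]
(If $d\ge\sqrt q$, the downward deviation is impossible and only the plus sign is needed.)

We may represent $X_i=F^{-1}(U_i)$ with $U_1,\ldots,U_n$ independent and uniform on $(0,1)$. If $\mu_n$ is their empirical measure, then $\Fn(y)-\Fn(x)=\mu_n((F(x),F(y)])$. Put $d=2\sqrt{r_n}$, so that $e^{-nd^2}=n^{-4}$. By a union bound, with probability at least $1-2n^{-2}$,
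\[
\big|\sqrt{\mu_n(I)}-\sqrt{|I|}\big|\le d
\]
for all of the at most $n^2$ intervals $I=(i/n,j/n]$ with integers $0\le i<j\le n$, where $|I|$ denotes length. The inequality also holds for the empty interval. An arbitrary $I=(u,v]\subseteq(0,1]$ contains one of these intervals and is contained in another, both with lengths within $2/n$ of $|I|$. So the inequality holds for all such $I$ once $d$ is replaced by $d+\sqrt{2/n}\le4\sqrt{r_n}$. This is \eqref{Eqn: root}.

\medskip
\noindent\underline{\sc Step 3:} For any $\delta>0$, we show that \eqref{Eqn: tangent} and \eqref{Eqn: root} imply
\begin{equation}\label{Eqn: bound}
\|\Fh-\Fn\|_\infty\le\Delta\equiv\delta^2+2\delta\,(2\delta/b)^{1/(2\tau+3)}.
\end{equation}
Fix $x$, let $y\in\Rp$ and put $m=m(x,y)$. By \eqref{Eqn: root}, the increments $\Fn(y)-\Fn(x)$ and $F(y)-F(x)$ differ by at most $\delta(2\sqrt m+\delta)$. Together with \eqref{Eqn: tangent}, this gives
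\[
\Fn(y)-\Fn(x)-f(x)(y-x)\le\delta^2+2\delta\sqrt m-b\,m^{\tau+2}\le\Delta,
\]
because $2\delta\sqrt m$ exceeds $b\,m^{\tau+2}$ only when $\sqrt m<(2\delta/b)^{1/(2\tau+3)}$. Thus
\[
y\mapsto\min\{1,\ \Fn(x)+\Delta+f(x)(y-x)\}
\]
is a bounded concave majorant of $\Fn$. Evaluating it at $y=x$ yields $\Fn(x)\le\Fh(x)\le\Fn(x)+\Delta$, which is \eqref{Eqn: bound}.

For $\delta=4\sqrt{r_n}$ we have $\Delta\le Cr_n^{(\tau+2)/(2\tau+3)}$ with $C=16+8(8/b)^{1/(2\tau+3)}$. This proves the probability bound, and the Borel-Cantelli lemma gives the almost sure rate.\qed

\bigskip
\noindent{\sc Proof of Theorem \ref{Thm: local}:} For a Borel set $A$, the triangle inequality in $L^2$, applied to $1_A\sqrt{\mathrm dP_n}$ and $1_A\sqrt{\mathrm dP_F}$, gives
\[
\big|\sqrt{P_n(A)}-\sqrt{P_F(A)}\big|\le H(P_n,P_F).
\]
Apply Step 2 to the distribution function of $P_n$. It follows that, with probability at least $1-2n^{-2}$, inequality \eqref{Eqn: root} holds for $F$ with $\delta=4\sqrt{r_n}+H(P_n,P_F)=O(\sqrt{r_n})$. Steps 1 and 3 and the Borel-Cantelli lemma now give the result.\qed

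\bigskip
The next two proofs concern only the test. They use three standard facts, all found in van der Vaart and Wellner (1996).
\begin{enumerate}
\item[(a)] Donsker's theorem: $\mathbb G_n\equiv\sqrt n(\Fn-F)\convl\mathbb G$ in $\ell^\infty(\Rp)$.
\item[(b)] Its bootstrap version (Section 3.6 there): for almost every data sequence, $\mathbb G_n^*\convl\mathbb G$ conditionally on the data.
\item[(c)] The extended continuous mapping theorem (Theorem 1.11.1 there), in the following special case: if real-valued maps $g_n$ on $\ell^\infty(\Rp)$ have a common Lipschitz constant and converge pointwise to $g$, then $Z_n\convl\mathbb G$ implies $g_n(Z_n)\convl g(\mathbb G)$.
\end{enumerate}

\noindent{\sc Proof of Lemma \ref{Lem: limit}:} The operator $\mathcal M$ preserves order and commutes with adding constants, so it does not increase supremum distances. Hence there is a constant $K$ with
\begin{equation}\label{Eqn: Lip}
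\|\mathcal D\theta_1-\mathcal D\theta_2\|_p\le K\|\theta_1-\theta_2\|_\infty\quad\text{for all }\theta_1,\theta_2\in\ell^\infty(\Rp).
\end{equation}
A convex combination of concave majorants is a concave majorant of the corresponding combination. Thus $\theta\mapsto\mathcal D\theta(x)$ is convex and nonnegative for each $x$, and so $\phi$ is convex.

Under $\mathrm H_0$ we have $\phi(F)=0$. Therefore $\psi_t(h)\equiv\phi(F+th)/t$ is nonnegative and nondecreasing in $t>0$, and has a limit $\psi(h)$ as $t\downarrow0$. Each $\psi_t$ is $K$-Lipschitz, and $\sqrt n\,\phi(\Fn)=\psi_{1/\sqrt n}(\mathbb G_n)$. Facts (a) and (c) give the weak limit.\qed

\bigskip
\noindent{\sc Proof of Theorem \ref{Thm: test}:} Suppose first that $\mathrm H_0$ holds. In case (i) of Assumption \ref{Ass: null}, Theorem \ref{Thm: main} gives $\sqrt n\,\phi(\Fn)=o(\kappa_n)$ almost surely, so the rejection probability tends to zero.

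In case (ii), facts (b) and (c) show that $\psi_{t_n}(\mathbb G_n^*)\convl\psi(\mathbb G)$ conditionally, for almost every data sequence. The limiting distribution function is strictly increasing at $c^*_{1-\alpha}$, so the conditional $(1-\alpha)$th quantile of $\psi_{t_n}(\mathbb G_n^*)$ converges to $c^*_{1-\alpha}$. By \eqref{Eqn: Lip} and $\mathcal DF=0$,
\[
|T_n^*-\psi_{t_n}(\mathbb G_n^*)|\le\frac{2K\|\mathbb G_n\|_\infty}{\sqrt n\,t_n}.
\]
The right side depends only on the data and tends to zero in probability. Hence $\hat c^*_{1-\alpha}\to c^*_{1-\alpha}$ in probability. The rejection probability is at most $P(\sqrt n\,\phi(\Fn)>\hat c^*_{1-\alpha})$, which tends to $\alpha$ by Lemma \ref{Lem: limit} and continuity at $c^*_{1-\alpha}$.

Now suppose that $\mathrm H_1$ holds. Then $\phi(F)>0$. Otherwise $\mathcal DF$, which is right-continuous on $(0,\infty)$, would vanish there, and $F$ would be concave on $\Rp$ by its right-continuity at zero. By \eqref{Eqn: Lip} and (a),
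\[
\sqrt n\,\phi(\Fn)\ge\sqrt n\,\phi(F)-K\|\mathbb G_n\|_\infty\to\infty\quad\text{in probability}.
\]
On the other hand $T_n^*\le K\|\mathbb G_n^*\|_\infty$, so by (b) the sequence $\hat c^*_{1-\alpha}$ is almost surely bounded. Since $\kappa_n\to0$, the rejection probability tends to one.\qed

\section{Some Extensions}\label{App: ext}

The proof of Theorem \ref{Thm: main} also covers bounded supports. Suppose that $F$ is continuous and first reaches one at $a<\infty$. Suppose also that on $[0,a)$ it is twice continuously differentiable, has $f>0$, and satisfies \eqref{Eqn: curv}. Set $f=0$ on $[a,\infty)$. Step 1 proves \eqref{Eqn: tangent} for $x,y<a$. For $x<a$, the inequality extends to $y=a$ by continuity, and then to $y>a$ because only the term $f(x)(y-x)$ changes, and it increases. For $x\ge a$, it reads $b\,m^{\tau+2}\le m$ with $m=m(x,y)$, which is true. Steps 2 and 3 are unchanged, so Theorems \ref{Thm: main} and \ref{Thm: local} remain valid. Taking $\tau=0$ gives the original Kiefer-Wolfowitz theorem, without requiring $f$ to be bounded away from zero or $f'$ to be bounded.

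Finally, we show that the power of $n$ in Theorem \ref{Thm: main} cannot be improved, even under the stronger hypotheses of Theorem \ref{Thm: Fang}.

\begin{prop}\label{Prop: lower}
For each $\tau\ge0$ there is a distribution function $F$ that satisfies the hypotheses of Theorem \ref{Thm: Fang} with this $\tau$, and for which
\[
\liminf_{n\to\infty}P\Big(\|\Fh-\Fn\|_\infty\ge n^{-\frac{\tau+2}{2\tau+3}}\Big)>0.
\]
\end{prop}

\noindent{\sc Proof:} Let $w\ge0$ be a continuous function on $\mathbf R$ with period $2$ that vanishes on $[0,1]$ and has $\int_0^2w=2$. For $\epsilon\in(0,1]$ put $\beta(\epsilon)\equiv\epsilon^\tau+w(\log\epsilon)/\epsilon$, and define $Q$ on $[0,1)$ by
\[
Q(0)=0,\qquad Q'(u)=\exp\Big\{\int_{1-u}^1\beta(\epsilon)\,\mathrm d\epsilon\Big\}.
\]
Since $w$ has mean one, $Q'(u)\asymp1/(1-u)$ as $u\uparrow1$, and so $Q(u)\to\infty$. Hence $F\equiv Q^{-1}$ is a strictly concave, twice continuously differentiable distribution function on $\Rp$, with $-f'/f^2=(Q''/Q')\circ F=\beta(1-F)$. Because $\beta(\epsilon)=O(1/\epsilon)$, we have $\int_0^\infty|f'|^{1/2}=\int_0^1\beta^{1/2}<\infty$. Also $\beta(\epsilon)\ge\epsilon^\tau$, with equality on the intervals $[e^{-2k},e^{1-2k}]$, $k\ge1$. Therefore $\bar\beta(\epsilon)=\inf_{[\epsilon,1]}\beta\asymp\epsilon^\tau$.

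Choose $\epsilon_n\in\{e^{-2k}:k\ge1\}$ with $\epsilon_n\asymp n^{-1/(2\tau+3)}$, and set $x_j\equiv Q(1-2\epsilon_n+j\epsilon_n/2)$ for $j=0,1,2$. On $[1-2\epsilon_n,1-\epsilon_n]$ the function $\log Q'$ varies by $O(\epsilon_n^{\tau+1})$. Hence
\[
\lambda\equiv\frac{x_1-x_0}{x_2-x_0}=\frac12+O(\epsilon_n^{\tau+1}).
\]
By concavity, $\Fh(x_1)\ge(1-\lambda)\Fn(x_0)+\lambda\Fn(x_2)$, and so
\[
\Fh(x_1)-\Fn(x_1)\ge\frac1n\sum_{i=1}^n\big[\lambda1\{x_1<X_i\le x_2\}-(1-\lambda)1\{x_0<X_i\le x_1\}\big].
\]
The summands are independent and bounded by one in absolute value. Each has mean $(2\lambda-1)\epsilon_n/2=O(\epsilon_n^{\tau+2})$ and variance $(1+o(1))\epsilon_n/4$. Since $n\epsilon_n\to\infty$, the standardized average is asymptotically standard normal by Lindeberg's theorem. Both $\epsilon_n^{\tau+2}$ and $\sqrt{\epsilon_n/n}$ are of exact order $n^{-(\tau+2)/(2\tau+3)}$. The threshold in the proposition is thus a bounded number of standard deviations from the mean, and the claim follows.\qed

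\begin{thebibliography}{99}

\bibitem{BW} Balabdaoui, F. and Wellner, J. A. (2007). A Kiefer-Wolfowitz theorem for convex densities. \emph{IMS Lecture Notes Monogr. Ser.} \textbf{55} 1--31.

\bibitem{BF} Beare, B. K. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. \emph{Electron. J. Stat.} \textbf{11} 3841--3870.

\bibitem{Bu} Burchard, H. G. (1974). Splines (with optimal knots) are better. \emph{Applicable Anal.} \textbf{3} 309--319.

\bibitem{Du} D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap. \emph{Probab. Theory Related Fields} \textbf{95} 125--140.

\bibitem{DL} Durot, C. and Lopuha\"a, H. P. (2014). A Kiefer-Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. \emph{Electron. J. Stat.} \textbf{8} 2479--2513.

\bibitem{DT} Durot, C. and Tocquet, A.-S. (2003). On the distance between the empirical process and its concave majorant in a monotone regression framework. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{39} 217--240.

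\bibitem{Fa} Fang, Z. (2019). Refinements of the Kiefer-Wolfowitz theorem and a test of concavity. arXiv:1906.10305.

\bibitem{FS} Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} \textbf{86} 377--412.

\bibitem{Gr} Grenander, U. (1956). On the theory of mortality measurement. II. \emph{Skand. Aktuarietidskr.} \textbf{39} 125--153.

\bibitem{KW} Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{34} 73--85.

\bibitem{KP} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} \textbf{18} 191--219.

\bibitem{Ok} Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. \emph{Ann. Inst. Statist. Math.} \textbf{10} 29--35.

\bibitem{PW} Pal, J. K. and Woodroofe, M. (2006). On the distance between cumulative sum diagram and its greatest convex minorant for unequally spaced design points. \emph{Scand. J. Statist.} \textbf{33} 279--291.

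\bibitem{Sh} Shapiro, A. (1990). On concepts of directional differentiability. \emph{J. Optim. Theory Appl.} \textbf{66} 477--487.

\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem{WW} Wang, X. and Woodroofe, M. (2007). A Kiefer-Wolfowitz comparison theorem for Wicksell's problem. \emph{Ann. Statist.} \textbf{35} 1559--1575.

\end{thebibliography}

\end{document}
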